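# On adaptive estimation with off-centre windows from inhomogeneous data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local polynomial estimator at a point $x$ may use any window containing $x$, centred there or not. We ask to what extent one can match the oracle that knows the best such window. At a prescribed point this is impossible. In $L^p$ mean over the estimation point, it is possible for all bounded signals if and only if $p\leqslant p^*$, for a critical exponent that we compute. On the line, with errors measured at the design points, $p^*=2$ for every design. In dimension $d$, the exponent depends on the shape of the windows. It is $2/d$ for cubes and $4/(d+1)$ for Euclidean balls, and no norm does better than the Euclidean one. Zeros of polynomial type in the design density leave these values unchanged, whereas a pole of index $\beta\in(-1,0)$ along a hyperplane changes the Euclidean exponent to $4(1+\beta)/(d+1+2\beta)$. The upper bounds hold at $p=p^*$ itself, with no additional logarithm.

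**Mathematics Subject Classification.** 62G05, 62G08, 52A20.

**Keywords and phrases.** Adaptive estimation, degenerate design, local polynomials, oracle inequality, off-centre windows.

## 1. Introduction

### 1.1. The model

Let $\mathcal X=(0,1)^d$ and $n\geqslant2$. The data are
$$Y_i=f(X_i)+\xi_i,\qquad 1\leqslant i\leqslant n,$$
where the $X_i$ are independent with unknown density $\mu$ on $\mathcal X$. The errors are independent $N(0,\sigma^2)$ variables, independent of the design, and $\sigma$ is known. The signal $f$ is a Borel function. For a set $S$, we write $|S|$ for its volume, $\mu(S)$ for its mass and $N(S)$ for the number of design points in it.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with open balls $B(a,r)$ and unit ball $B$. A *window* is a ball contained in $\mathcal X$. Let $V_K$ be the space of polynomials of degree at most $K$. A window $W$ is *good* if its bias does not exceed its penalised standard deviation:
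$$\operatorname{osc}f(W):=\inf_{P\in V_K}\sup_W|f-P|\leqslant\sigma\Big(\frac{2\log n}{N(W)}\Big)^{1/2}.$$
The accuracy of the *off-centre oracle* at $x$ is
$$R_f(x):=\sigma\Big(\frac{\log n}{N^*(x)}\Big)^{1/2},\qquad N^*(x):=\max\{N(W): W\text{ good},\ x\in W\},\tag{1.1}$$
with $\max\emptyset=0$. If only windows centred at $x$ are allowed, we obtain the *centred oracle* $R_f^\circ(x)\geqslant R_f(x)$. The two can be very different: near an isolated jump, $R_f^\circ$ deteriorates and $R_f$ does not. We study the relative loss
$$\mathcal L_p(\widetilde f,f):=\int_{\mathcal X}\Big(\frac{|\widetilde f(x)-f(x)|}{R_f(x)}\Big)^p\mu(x)\,\mathrm dx .$$

### 1.2. Motivations

For $d=1$, (1.1) is the benchmark proposed by Gaïffas [7] for estimation from inhomogeneous data. Theorem 1 of [7] states that it is attained at every point. We show in Section 4.1 that no estimator has this property. This leads to our question: in what sense *can* the off-centre oracle be attained?

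Pointwise adaptation with centred windows is well understood, see Lepski *et al.* [11] and Goldenshluger and Nemirovski [8]. The closest works on off-centre windows are those of Spokoiny [16] and of Polzehl and Spokoiny [14], from whom we take the idea of selecting the largest accepted window containing the point. The first obtains oracle accuracy outside small neighbourhoods of the jumps of a curve. The second obtains near-optimal edge estimation for piecewise constant planar images. More recently, Chatterjee *et al.* [5] motivate their procedure by an off-centre rule, but define and analyse it with symmetric intervals. Chatterjee [4] proves pointwise bounds optimised over all intervals containing the point, with a stochastic term that depends on the position of the point in the interval.

We know of no earlier determination of the range in which (1.1) itself is attainable. We find this range, endpoint included, without any structural assumption on $f$. The answer does not follow from bounds in terms of the centred oracle, which already lose a logarithm at $p=2/d$ and a power of $n$ beyond (Section 3.4).

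The exponents have a counterpart in harmonic analysis. For cubes and balls, $p^*/2$ equals the Solyanik exponent of the uncentred maximal operator. The value $2/(d+1)$ for balls was conjectured by Hagelstein and Parissis [9] and proved by Mukherjee [12]; see also Weigt [17] for related covering lemmas. We do not use these results, but our lower bound has the same geometry as the slab example of [9].

### 1.3. Organisation of the paper

Section 2 defines the estimators. Section 3 contains the upper bounds: Theorem 1 for an arbitrary design on the line, and Theorem 2, the main result, in any dimension. Section 4 shows that the exponents are sharp. Proofs are in Section 5, and the geometric facts we use are listed in the appendix.

## 2. Construction of the procedure

### 2.1. Local polynomial fits

Put $\|g\|_S^2:=\sum_{X_i\in S}g(X_i)^2$. Let $\Pi_S$ be the orthogonal projection, for this seminorm, onto the restrictions of $V_K$ to the design points in $S$. The fitted values $\bar f_S:=\Pi_SY$ are well defined for any design. Set
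$$\tau:=\sigma\big((\dim V_K)^{1/2}+2(d+2)(\log n)^{1/2}\big).$$
We say that $P\in V_K$ *fits on* $S$ if
$$\|\bar f_J-P\|_J\leqslant2\tau\quad\text{for every open simplex }J\subset S.\tag{2.1}$$
On the line, $J$ ranges over subintervals, as in the selection rule of [7]. Multiscale constraints of this kind go back to Nemirovski [13].

### 2.2. Selection of the window

Call a window *rational* if its centre and radius are rational. Among the rational windows that contain $x$ and on which some polynomial fits, let $\widehat W_x$ maximise $N$. Ties are broken by a fixed enumeration. Let $\widehat P_x$ be the polynomial fitting on $\widehat W_x$ whose coefficient vector has the smallest Euclidean norm. Given a bound $Q>0$ on $\|f\|_\infty$, we define
$$\widehat f(x):=\max\{-Q,\min\{Q,\widehat P_x(x)\}\}.\tag{2.2}$$
This estimator uses neither $\mu$ nor $p$.

On the line we also use a variant which does not need $Q$. A *run* is a set of consecutive design points. A polynomial fits on a run if the inequality in (2.1) holds for all its subruns. Going from left to right, cut the design into blocks, each block being the longest run on which some polynomial fits. Let $\check f:=\bar f_I$ on each block $I$. This is a greedy multiscale segmentation, in the spirit of Frick *et al.* [6].

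## 3. Assessment of the procedure: upper bounds

### 3.1. Conditionally on the design

**Theorem 1.** *Let $d=1$. For any distinct design points and any $f$, with conditional probability at least $1-n^{-10}$,*
$$\frac1n\sum_{i=1}^n\Big(\frac{\check f(X_i)-f(X_i)}{R_f(X_i)}\Big)^2\leqslant\frac{216\,\tau^2}{\sigma^2\log n}.\tag{3.1}$$
*The right-hand side is bounded by a constant depending only on $K$.*

**Remark.** No eigenvalue of a design matrix enters this bound, so the design may have arbitrary clusters and gaps.

### 3.2. How to quantify the design and the shape of the windows?

From now on, convex sets are open, bounded and non-empty. The letters $c,C$ denote positive constants independent of $n$ and $f$. They may depend on $d,K,\sigma,Q,p$, the norm and the constants in the assumptions below. We write $u\asymp v$ for $cv\leqslant u\leqslant Cv$.

We assume that, for some $A\geqslant1$ and $\gamma\in(0,1]$,
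$$\mu(F)\leqslant A\Big(\frac{|F|}{|S|}\Big)^\gamma\mu(S)\quad\text{for all convex }S\subset\mathcal X\text{ and Borel }F\subset S.\tag{3.2}$$
This allows both zeros and poles. Indeed, if $q$ is a non-constant polynomial, (A.1) gives
$$\big|\{x\in S:|q(x)|\leqslant t\sup\nolimits_S|q|\}\big|\leqslant4d\,t^{1/\deg q}|S|.\tag{3.3}$$
If $\mu\asymp|q|^\beta$ with $\beta\geqslant0$, it follows that $\sup_S\mu\leqslant C\mu(S)/|S|$, so (3.2) holds with $\gamma=1$.

Now let $\mu\asymp|x^{(1)}-1/2|^\beta$ with $-1<\beta<0$, where $x^{(1)}$ is the first coordinate, and put $\Delta(S):=\sup_S|x^{(1)}-1/2|$. Integrating (3.3) gives $\mu(F)\leqslant C\Delta(S)^\beta|S|(|F|/|S|)^{1+\beta}$. Also $\mu\geqslant c\Delta(S)^\beta$ on $S$. Hence (3.2) holds with $\gamma=1+\beta$, and
$$\mu(S)\asymp|S|\,\Delta(S)^\beta.\tag{3.4}$$

The shape of the windows enters through the smallest volume of a *lens* of depth $\delta$:
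$$v(\delta):=\min\{|B\cap(B+z)|:\|z\|\leqslant2-\delta\},\qquad0<\delta\leqslant1.$$
These lenses are translates of the Macbeath regions of $B$, see Bárány and Larman [1]. We say that the norm has *contact index* $\kappa$ if $v(\delta)\asymp\delta^\kappa$. The Euclidean norm has $\kappa=(d+1)/2$. For every norm,
$$c\,\delta^d\leqslant v(\delta)\leqslant C\delta^{(d+1)/2}.\tag{3.5}$$
The first inequality holds because the lens contains a ball of radius $\delta/2$. For the second, take $z=(2-\delta)u$, with $u\in\partial B$ of maximal Euclidean length, and enclose $B$ in the Euclidean ball through $u$. If $B$ is a polytope, taking a vertex for $u$ shows that $\kappa=d$.

### 3.3. Upper bound at the critical exponent

We consider two settings.

- **(a)** The norm has contact index $\kappa$, and (3.2) holds with $\gamma=1$.
- **(b)** The norm is Euclidean and $\mu\asymp|x^{(1)}-1/2|^\beta$ with $-1<\beta<0$. Here $\kappa=(d+1)/2$ and $\gamma=1+\beta$.

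In both, we define
$$p^*:=\frac{2\gamma}{\kappa-1+\gamma}\in(0,2].$$

**Theorem 2.** *In settings* (a) *and* (b)*, the estimator* (2.2) *satisfies*
$$\sup_{\|f\|_\infty\leqslant Q}\mathbb E\,\mathcal L_p(\widehat f,f)\leqslant\begin{cases}C&\text{if }0<p\leqslant p^*,\\ C\,(n/\log n)^{(p-p^*)/2}&\text{if }p>p^*.\end{cases}$$
*Moreover, if $\|f\|_\infty\leqslant Q$, then with probability at least $1-C/n$,*
$$\mathcal L_{p^*}(\widehat f,f)\leqslant C\qquad\text{and}\qquad|\widehat f(x)-f(x)|\leqslant CR^\circ_f(x)\ \text{ for all }x\in\mathcal X.\tag{3.6}$$

**Remark.** By (3.6), the points where the error exceeds $tR_f$ have mass at most $Ct^{-p^*}$. At those points the estimator still has the accuracy of the centred oracle.

### 3.4. Explicit examples

| Windows | Design density | $p^*$ |
|---|---|---|
| Cubes, or any symmetric polytope | $\asymp\lvert q\rvert^\beta$, $q$ a polynomial, $\beta\geqslant0$ | $2/d$ |
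| Euclidean balls | $\asymp\lvert q\rvert^\beta$, $q$ a polynomial, $\beta\geqslant0$ | $4/(d+1)$ |
| Euclidean balls | $\asymp\lvert x^{(1)}-1/2\rvert^\beta$, $-1<\beta<0$ | $4(1+\beta)/(d+1+2\beta)$ |

All three values equal $2$ on the line. For $d\geqslant2$, a shortage of data along a hyperplane leaves the exponent unchanged, while an excess can bring it arbitrarily close to $0$.

**Example.** Let $\mu=1$ and $f=Q\mathbf 1\{x^{(1)}>1/2\}$. Let $x$ be near the centre of $\mathcal X$, at distance $u>0$ from the jump. By (A.1), a window centred at $x$ with radius at least $Cu$ has oscillation at least $cQ$. On the event (5.1) below, this gives $R^\circ_f(x)/R_f(x)\geqslant c(u^d+\log n/n)^{-1/2}$, because $N^*(x)\asymp n$. Therefore
$$\int(R_f^\circ/R_f)^p\,\mathrm d\mu\geqslant\begin{cases}c\log n&\text{if }p=2/d,\\ c\,(n/\log n)^{p/2-1/d}&\text{if }p>2/d.\end{cases}$$
So the centred oracle never yields Theorem 2 at $p^*$. For Euclidean balls and $d\geqslant2$, it misses by a power of $n$.

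**Example.** Take Euclidean windows and $\mu\asymp1$. Suppose that almost every point of a set $\mathcal X_0$ lies in a window of fixed radius on which $f$ is $s$-Hölder, with a fixed constant and $s\leqslant K+1$. This allows jumps along separated edges of bounded curvature. Shrinking the window towards the point gives, on (5.1), $R_f\leqslant C(\log n/n)^{s/(2s+d)}$. Hence
$$\mathbb E\int_{\mathcal X_0}|\widehat f-f|^p\leqslant C(\log n/n)^{ps/(2s+d)}\qquad\text{for }p\leqslant4/(d+1),$$
as if there were no edges. If $f$ agrees with an element of $V_K$ on each of these windows, then $R_f\leqslant C(\log n/n)^{1/2}$. Since the error is bounded, we get
$$\mathbb E\int_{\mathcal X_0}(\widehat f-f)^2\leqslant C(\log n/n)^{2/(d+1)}.$$
Up to the logarithm, this is the rate of Korostelev and Tsybakov [10] for edges of smoothness two.

## 4. Optimality of the procedure

### 4.1. Payment at a fixed point

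Let $d=1$ and fix the design. Let $x_0$ be a point other than the $X_i$, with at least $n/4$ design points on each side. Choose $\varepsilon>0$ so that $[x_0-\varepsilon,x_0+\varepsilon]$ contains no design point, and put
$$f_0:=Q\mathbf 1_{[x_0+\varepsilon,1)},\qquad f_1:=Q\mathbf 1_{(x_0-\varepsilon,1)}.$$
These signals produce the same data and differ by $Q$ at $x_0$. Each is constant on an interval containing $x_0$ and at least $n/4$ design points. Thus every estimator $\widetilde f$ satisfies
$$\max_{f\in\{f_0,f_1\}}\mathbb E\Big[\Big(\frac{|\widetilde f(x_0)-f(x_0)|}{R_f(x_0)}\Big)^p\,\Big|\,X_1,\dots,X_n\Big]\geqslant c\Big(\frac n{\log n}\Big)^{p/2}.$$
This is the order achieved by the estimator $0$. The jumps may be smoothed inside the gap, so continuity of $f$ does not help.

**Remark.** Already for $K=0$, this contradicts Theorem 1 of [7] as stated. The proof there uses that the selected interval contains any grid interval with fewer observations. This is true for the nested, centred intervals used for the minimax rates of [7], but not for off-centre ones.

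The exponent in Theorem 1 is sharp for every design. Take two steps of height $\sigma$ as above, whose values on the design differ only at the median point. Under one of them, any estimator errs there by at least $\sigma/2$ with probability at least $0.3$. With power $p>2$ in place of $2$, the left-hand side of (3.1) is then at least $cn^{p/2-1}(\log n)^{-p/2}$.

### 4.2. A lower bound above the critical exponent

**Theorem 3.** *In settings* (a) *and* (b)*, for $p>p^*$ and $n$ large enough,*
$$\inf_{\widetilde f}\ \sup_{\|f\|_\infty\leqslant Q}\mathbb E\,\mathcal L_p(\widetilde f,f)\geqslant c\,n^{(p-p^*)/2}(\log n)^{-p/2}.$$
*The infimum is over all estimators, including those which know $\mu$.*

Consequently, *the off-centre oracle can be attained in $L^p$ if and only if $p\leqslant p^*$.* Above $p^*$, our bounds determine the power of $n$ and leave a gap of $(\log n)^{p^*/2}$.

**Remark.** In setting (a), Theorem 2 uses only $v(\delta)\geqslant c\delta^\kappa$, and Theorem 3 only $v(\delta)\leqslant C\delta^\kappa$. By (3.5), every norm allows $p=2/d$, and no norm allows $p>4/(d+1)$.

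## 5. Proofs

### 5.1. Preparatory results and proof of Theorems 1 and 2

A simplex is an intersection of $d+1$ half-spaces. Simplices therefore cut out at most $(n+1)^{(d+1)^2}\leqslant n^{2(d+1)^2}$ subsets of the design. By Gaussian concentration and a union bound, the event
$$\Omega_0:=\{\|\Pi_J\xi\|_J\leqslant\tau\text{ for every simplex }J\}$$
has conditional probability at least $1-n^{-10}$. On $\Omega_0$, any $P\in V_K$ with $\|f-P\|_S\leqslant\tau$ fits on $S$, because $\bar f_J-P=\Pi_J(f-P)+\Pi_J\xi$. In particular, a best uniform approximation of $f$ on a good window fits on that window.

*Proof of Theorem 1.* We work on $\Omega_0$. Call a run $T$ *flat* if $\min_{P\in V_K}\|f-P\|_T\leqslant\tau$. Single points are flat, subruns of flat runs are flat, and the design points of a good window form a flat run. Cut the design from left to right into longest flat runs $T_1,\dots,T_m$.

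A flat run meets at most two of the $T_k$. Otherwise it would contain one of them together with the next design point, contradicting maximality. Since some polynomial fits on each flat run, it also meets at most two blocks of $\check f$.

Let $I$ be a block of $\check f$ and $J=I\cap T_k$. Comparing with a polynomial that fits on $I$ gives $\|\bar f_I-\bar f_J\|_J\leqslant4\tau$. Moreover,
$$\|\bar f_J-f\|_J\leqslant\|f-\Pi_Jf\|_J+\|\Pi_J\xi\|_J\leqslant2\tau.$$
Hence $\|\check f-f\|_{T_k}^2\leqslant72\tau^2$. On $T_k$ we have $N^*\leqslant N(T_{k-1})+N(T_k)+N(T_{k+1})$, where $T_0=T_{m+1}=\emptyset$. Summing over $k$,
$$\sum_iN^*(X_i)\big(\check f(X_i)-f(X_i)\big)^2\leqslant216\,n\tau^2.\qquad\square$$

The proof of Theorem 2 rests on three lemmas, which are proved afterwards. The first collects what we need about the design.

**Lemma 1.** *Assume* (3.2).

(i) *If $S'\subset S\subset\mathcal X$ are convex and $|S'|\geqslant\varepsilon|S|$, then $\mu(S')\geqslant c_\varepsilon\mu(S)$.*

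(ii) *There is an event $\Omega\subset\Omega_0$, of probability at least $1-C/n$, on which every convex $S\subset\mathcal X$ satisfies*
$$c\,n\mu(S)-C\log n\leqslant N(S)\leqslant C(n\mu(S)+\log n).\tag{5.1}$$

(iii) *There is $C_1$ such that, on $\Omega$, if $P,P'$ both fit on a convex $S\subset\mathcal X$ with $n\mu(S)\geqslant C_1\log n$, then*
$$\sup_S|P-P'|\leqslant C\tau\,(n\mu(S))^{-1/2}.$$

*Proof of Theorem 2.* Write $g:=|\widehat f-f|/R_f$. We always have $g\leqslant C(n/\log n)^{1/2}$. Since $p^*\leqslant2$, the complement of $\Omega$ contributes at most $C$ to $\mathbb E\mathcal L_{p^*}$. The case $p<p^*$ follows from the case $p=p^*$ by Jensen's inequality, and the case $p>p^*$ from the uniform bound on $g$. It is therefore enough to prove (3.6) on $\Omega$.

*Step 1: comparison of radii.* Let $C_2$ be a large constant. By (5.1), $N(W)\asymp n\mu(W)$ for windows with $N(W)\geqslant C_2\log n$. Suppose that windows $W,W'$, of radii $r,r'$, intersect and satisfy $N(W')\geqslant N(W)\geqslant C_2\log n$. Then
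$$r'\geqslant c_0r,\tag{5.2}$$
where $c_0\in(0,1]$ does not depend on $C_2$. Indeed, if $r'\leqslant r$, the convex hull $S$ of $W\cup W'$ has volume at most $3^d|W|$. By (3.2) and Lemma 1(i),
$$c\mu(W)\leqslant\mu(W')\leqslant A(r'/r)^{d\gamma}\mu(S)\leqslant C(r'/r)^{d\gamma}\mu(W).$$

Let $E:=\{x:N^*(x)\geqslant C_2\log n\}$. Outside $E$, truncation gives $g\leqslant C$. For $x\in E$, let $W_x$ be the first rational good window containing $x$ with $N(W_x)=N^*(x)$. One exists, since an optimal window can be shrunk slightly without losing $x$ or any design point. Let $r_x$ be its radius, and $P_x$ a best uniform approximation of $f$ on it. Then $P_x$ fits on $W_x$, and so
$$N(\widehat W_x)\geqslant N^*(x),\qquad|f(x)-P_x(x)|\leqslant\sqrt2R_f(x).\tag{5.3}$$

This gives the pointwise part of (3.6). Let $W=B(x,r)$ be good. If $N(W)\geqslant C_2\log n$, then by (5.2) the set $W\cap\widehat W_x$ contains a ball of radius $c_0r/2$. Parts (i) and (iii) of Lemma 1, applied to this intersection, give $|\widehat f(x)-f(x)|\leqslant C\tau N(W)^{-1/2}$. If $N(W)<C_2\log n$, the same bound follows from truncation.

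*Step 2: levels and classes.* The *level* of $x\in E$ is the integer $k(x)$ such that $2^{-k(x)}\leqslant c_0r_x<2^{1-k(x)}$. Only finitely many levels occur, since $c/n\leqslant\mu(W_x)\leqslant A|W_x|^\gamma$. If $z\in W_x$, then $N^*(z)\geqslant N^*(x)$. By (5.2), there is a constant $j_0$ such that
$$z\in W_x\ \Longrightarrow\ z\in E\ \text{ and }\ k(z)\leqslant k(x)+j_0.\tag{5.4}$$

Put $\rho=2^{-k(x)}$. Both $W_x$ and $\widehat W_x$ have radius at least $\rho$. Shrink them, by homotheties centred at $x$, to balls
$$U_x=B(a_x,\rho)\subset W_x,\qquad\widehat U_x=B(b_x,\rho)\subset\widehat W_x,$$
which both contain $x$. At each level, tile $\mathbb R^d$ by cubic cells of $\|\cdot\|$-diameter $\rho/4$. Two points of $E$ are in the same *class* if they have the same level, their centres $a_x$ lie in the same cell, and so do their centres $b_x$. The classes form a finite Borel partition of $E$.

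In each class $G$ fix a point $y=y_G$, and write
$$a:=a_y,\qquad b:=b_y,\qquad m_G:=\mu(U_y),\qquad O_G:=\bigcup_{x\in G}U_x.$$
For $x\in G$, we have $U_x\supset B(a,3\rho/4)$ and $\widehat U_x\supset B(b,3\rho/4)$. All these balls lie in the convex set $\mathcal X_G:=B(a,4\rho)\cap\mathcal X$. By Lemma 1(i), they all have mass of order $m_G$, as do $\mathcal X_G$ and $W_x$. Thus
$$R_f(x)\asymp R_G:=\tau(nm_G)^{-1/2}\quad\text{on }G.$$
We fix $C_2$ so large that Lemma 1(iii) applies to $B(a,3\rho/4)$ and $B(b,3\rho/4)$. Together with (A.1), it gives
$$|P_x-P_{x'}|+|\widehat P_x-\widehat P_{x'}|\leqslant CR_G\quad\text{on }\mathcal X_G,\qquad x,x'\in G.\tag{5.5}$$

*Step 3: summation.* We use the following two estimates.

**Lemma 2.** *Under* (3.2)*, we have $\sum_Gm_G\leqslant C$, the sum being over the classes of all levels.*

**Lemma 3.** *In settings* (a) *and* (b)*, every class satisfies $\int_Gg^{p^*}\mathrm d\mu\leqslant Cm_G$.*

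They give $\int_Eg^{p^*}\mathrm d\mu\leqslant C$, which completes the proof. $\square$

*Proof of Lemma 1.* (i) Choose $\lambda\in(0,1)$ with $A(1-\lambda^d)^\gamma\leqslant1/2$. By (3.2), a convex set keeps at least half of its mass when shrunk by the ratio $\lambda$ about a point of its closure. By (A.2), $S'$ contains a translate of $c\varepsilon S$. This translate is the image of $S$ under a contracting homothety, whose fixed point lies in $\overline S$. Shrinking repeatedly about this point proves (i).

(ii) The relative deviation inequalities of Vapnik and Chervonenkis [2, Th. 5.1] show that, with probability at least $1-1/n$, every simplex $J$ satisfies
$$\tfrac12n\mu(J)-C\log n\leqslant N(J)\leqslant2n\mu(J)+C\log n.$$
Let $\Omega$ be the intersection of this event with $\Omega_0$. Take simplices $J\subset S\subset J'$ as in (A.2). By (i), the sets $J$, $S$ and $J'\cap\mathcal X$ have comparable masses, and (5.1) follows.

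(iii) Let $D:=P-P'$ and let $J\subset S$ be as above. By (2.1), $\|D\|_J\leqslant4\tau$. There is a convex $S'\subset J$, with $|S'|\geqslant c|J|$, on which $|D|\geqslant\frac12\sup_J|D|$. To see this, map $J$ affinely to a fixed simplex, on which the gradient of a polynomial in $V_K$ is bounded by a constant times its supremum. For $C_1$ large, (i) and (5.1) give $N(S')\geqslant cn\mu(S)$. Hence $\sup_J|D|\leqslant C\tau(n\mu(S))^{-1/2}$, and (A.1) extends this bound to $S$. $\square$

The next two proofs use the following observation:
$$x,x'\in G,\quad x'\in[a,x]\quad\Longrightarrow\quad B\big(x',\|x-x'\|/2\big)\subset U_x.\tag{5.6}$$
Indeed, $\|x-a\|\leqslant5\rho/4$, so $x'=(1-t)x+ta$ with $t\geqslant4\|x-x'\|/(5\rho)$. As $U_x$ is convex and contains $x$ and $B(a,3\rho/4)$, it contains $B(x',3t\rho/4)$.

We also use polar coordinates $a+t\theta$, with $\|\theta\|=1$. In these coordinates the volume element is $t^{d-1}\mathrm dt$ times a fixed finite measure in $\theta$.

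*Proof of Lemma 2.* For $\eta>0$, let $G(\eta):=\{z\in G:B(z,\eta)\not\subset O_G\}$. By (5.6), each ray from $a$ meets $G(\eta)$ in a set of diameter at most $2\eta$. Hence $|G(\eta)|\leqslant C\eta\rho^{d-1}$, and (3.2) applied in $\mathcal X_G$ gives
$$\mu(G(\eta))\leqslant C(\eta/\rho)^\gamma m_G.\tag{5.7}$$

Let $\Sigma_k$ be the sum of $m_G$ over the classes of level $k$. The balls $U_{y_G}$ of these classes have bounded overlap, because a point of $U_{y_G}$ determines the two cells of $G$ up to boundedly many choices. So $\Sigma_k$ is at most $C$ times the mass of their union.

Fix an integer $M\geqslant j_0$. Let $z\in U_{y_G}$, with $G$ of level $k$. By (5.4), $z$ belongs to a class $G'$ of level $j\leqslant k+M$. If $j<k-M$, then $y_G\notin O_{G'}$, again by (5.4). As $\|z-y_G\|<2^{1-k}$, this means that $z\in G'(2^{1-k})$. By (5.7),
$$\Sigma_k\leqslant C\mu\{z\in E:|k(z)-k|\leqslant M\}+C\sum_{j<k-M}2^{-\gamma(k-j)}\Sigma_j,$$
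with $C$ independent of $M$. The total $\Sigma:=\sum_k\Sigma_k$ is finite, and summing over $k$ gives
$$\Sigma\leqslant C(2M+1)+C2^{-\gamma M}\Sigma.$$
It remains to choose $M$ with $C2^{-\gamma M}\leqslant1/2$. $\square$

*Proof of Lemma 3.* We first bound the error near a lens. Let $x,x'\in G$ and $L:=U_x\cap\widehat U_{x'}$. Let $S$ be convex, with $L\subset S\subset\mathcal X$ and $|S|\leqslant\Lambda|L|$. Then
$$g(z)^2\leqslant C_\Lambda\,m_G/\mu(S)\qquad\text{for all }z\in G\cap S.\tag{5.8}$$
To prove this, note that $\mu(S)\asymp\mu(L)\leqslant Cm_G$ by Lemma 1(i). If $n\mu(L)<C_1\log n$, then $|\widehat f-f|\leqslant2Q\leqslant C\tau(n\mu(S))^{-1/2}$. Otherwise, $P_x$ and $\widehat P_{x'}$ both fit on $L$, so Lemma 1(iii) and (A.1) bound their difference on $S$. By (5.3) and (5.5),
$$|\widehat f(z)-f(z)|\leqslant|\widehat P_z(z)-f(z)|\leqslant|\widehat P_{x'}(z)-P_x(z)|+CR_G\leqslant C\tau(n\mu(S))^{-1/2}.$$
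Dividing by $R_f(z)\asymp R_G$ gives (5.8) in both cases.

*Setting* (a). Here $p^*=2/\kappa$ and $\kappa\geqslant1$. Set $\mu=0$ outside its Lebesgue points. Then (3.2) gives $\mu\leqslant A\mu(S)/|S|$ everywhere on each convex $S\subset\mathcal X$. In particular, $\mu\leqslant Cm_G\rho^{-d}$ on $G$.

Let $\Gamma$ be the intersection of $G$ with a ray from $a$, and suppose that its diameter $\ell\leqslant5\rho/4$ is positive. Choose $x,x'\in\Gamma$ with $x'\in[a,x]$ and $\|x-x'\|\geqslant\ell/2$. By (5.6), $B(x',\ell/4)\subset U_x$. Since $x'\in\widehat U_{x'}$, we get $\|a_x-b_{x'}\|\leqslant2\rho-\ell/4$. Thus $L:=U_x\cap\widehat U_{x'}$ satisfies
$$|L|\geqslant\rho^dv\big(\ell/(4\rho)\big)\geqslant c\rho^d(\ell/\rho)^\kappa.$$

Shrink $\widehat U_{x'}$ about $x'$ to a ball $B(w,\ell/8)$. This ball contains $x'$ and lies in $L$. The convex set $S:=(w+9(L-w))\cap\mathcal X$ therefore contains both $L$ and $\Gamma$, and $|S|\leqslant9^d|L|$. By (5.8), on $\Gamma$,
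$$g^2\mu\leqslant Cm_G/|S|\leqslant Cm_G\rho^{-d}(\rho/\ell)^\kappa.$$
Consequently, on $\Gamma$,
$$g^{2/\kappa}\mu=(g^2\mu)^{1/\kappa}\mu^{1-1/\kappa}\leqslant Cm_G\,\rho^{1-d}/\ell.$$
The integral of this function over $\Gamma$ against $t^{d-1}\mathrm dt$ is at most $Cm_G$. Integrating over the rays proves the lemma in this setting.

*Setting* (b). We measure lengths in units of $\rho$. Consider pairs $\pi=(x,x')\in G^2$ whose lens $L_\pi:=U_x\cap\widehat U_{x'}$ is non-empty. Define the depth and the centre of such a pair by
$$\delta_\pi:=2-\|a_x-b_{x'}\|\in(0,2],\qquad o_\pi:=(a_x+b_{x'})/2.$$
Then $|L_\pi|\asymp\delta_\pi^\kappa$ and $B(o_\pi,\delta_\pi/2)\subset L_\pi\subset B(o_\pi,\delta_\pi^{1/2})$.

Say that $\pi'$ *dominates* $\pi$ if $\delta_{\pi'}\geqslant4\delta_\pi$ and $\|o_\pi-o_{\pi'}\|\leqslant2\delta_{\pi'}^{1/2}$. Start from $(z,z)$, with $z\in G$, and pass repeatedly to a dominating pair. After finitely many steps we reach an undominated pair $\pi$, and summing a geometric series gives $\|z-o_\pi\|<4\delta_\pi^{1/2}$. By Vitali's covering lemma, there is a countable family of undominated pairs, with depths $\delta_i$ and centres $o_i$, such that the balls $B(o_i,4\delta_i^{1/2})$ are disjoint and the balls $B(o_i,20\delta_i^{1/2})$ cover $G$.

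Fix one of these pairs $\pi=(x,x')$, with depth $\delta$ and centre $o$. Write $b_{x'}=o+(1-\delta/2)e$ with $\|e\|=1$, and let $h(z):=\langle z-o,e\rangle$. We claim that
$$h<1200\,\delta\quad\text{on }O_G\cap B(o,20\delta^{1/2}).\tag{5.9}$$
Suppose that this fails at a point $z\in U_u$, with $u\in G$. Then necessarily $\delta<1$, and
$$\|z-b_{x'}\|^2=\|z-o\|^2-(2-\delta)h(z)+(1-\delta/2)^2\leqslant1-800\,\delta.$$
So the pair $\pi'=(u,x')$ has depth $\delta_{\pi'}>400\delta$, and its lens contains $z$. It follows that $\|o_{\pi'}-o\|\leqslant\delta_{\pi'}^{1/2}+20\delta^{1/2}\leqslant2\delta_{\pi'}^{1/2}$. Thus $\pi'$ dominates $\pi$, a contradiction which proves (5.9).

Exchanging the roles of the balls $U$ and $\widehat U$ gives in the same way $h>-1200\delta$ on $G\cap B(o,20\delta^{1/2})$. This part of $G$ therefore lies in the convex set
$$S:=B(o,20\delta^{1/2})\cap\{|h|<1200\,\delta\}\cap\mathcal X.$$
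We have $L_\pi\subset S$ and $|S|\leqslant C\delta^\kappa\leqslant C|L_\pi|$. Since $L_\pi\subset U_x$ contains a ball of radius $\delta/2$, we also have $\Delta(U_x)\leqslant(1+4/\delta)\Delta(L_\pi)$. By Lemma 1(i) and (3.4),
$$\mu(S)\leqslant C\mu(L_\pi)\leqslant Cm_G\,\delta^{\kappa+\beta}.$$
Now $1-p^*/2=(\kappa-1)/(\kappa+\beta)$, so (5.8) yields
$$\int_{G\cap S}g^{p^*}\mathrm d\mu\leqslant Cm_G\big(\mu(S)/m_G\big)^{1-p^*/2}\leqslant Cm_G\,\delta^{(d-1)/2}.$$

It remains to show that $\sum_i\delta_i^{(d-1)/2}\leqslant C$. Put $\delta_0:=1200^{-2}$. Only boundedly many $\delta_i$ exceed $\delta_0$, because the corresponding balls are disjoint and centred in $B(a,4)$.

The set $O_G$ is a union of convex sets lying between $B(a,3/4)$ and $B(a,5/4)$. Its gauge about $a$ is an infimum of $(4/3)$-Lipschitz functions. Its boundary is thus a Lipschitz radial graph, with $(d-1)$-dimensional Hausdorff measure at most $C$.

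Let $\delta_i\leqslant\delta_0$, and consider a line parallel to the corresponding vector $e$, at distance less than $\delta_i^{1/2}/2$ from $o_i$. Its point with $h=0$ lies in the lens, hence in $O_G$. Its point with $h=1200\delta_i$ lies outside $O_G$, by (5.9). Both points belong to $B(o_i,4\delta_i^{1/2})$. Projecting along $e$, we see that this ball contains a part of $\partial O_G$ of measure at least $c\delta_i^{(d-1)/2}$. The balls are disjoint, so the sum is bounded. $\square$

### 5.2. Preparatory result and proof of Theorem 3

We construct many pairs of large windows whose overlaps can be assigned independently to one window or the other.

**Lemma 4.** *In settings* (a) *and* (b)*, for $n$ large enough, there are windows $W_j^+,W_j^-$, $1\leqslant j\leqslant m$, of a fixed radius, such that $W_i^+\cap W_j^-=\emptyset$ for $i\neq j$, and such that the lenses $L_j:=W_j^+\cap W_j^-$ satisfy*
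$$\mu(L_j)\leqslant C/n,\qquad\sum_j\mu(L_j)\geqslant c\,n^{-p^*/2}.$$

*Proof of Lemma 4.* Let $\delta:=n^{-1/(\kappa-1+\gamma)}$, so that $\delta^\gamma=n^{-p^*/2}$. Choose $y$ with $\|y\|\leqslant1-\delta/2$ such that
$$B^+:=B-y,\qquad B^-:=B+y=-B^+,\qquad L:=B^+\cap B^-$$
satisfy $|L|\leqslant C\delta^\kappa$. In setting (b), take $y=(1-\delta/2,0,\dots,0)$. The set $L$ is symmetric, and $B(0,\delta/2)\subset L\subset B$.

Let $d\geqslant2$. By (A.3), there is a hyperplane $H\ni0$ such that $0$ is the centroid of $Z:=B^+\cap H$. In setting (b), take $H=y^\perp$. Again by (A.3),
$$Z\subset d\,\big(Z\cap(-Z)\big)=d\,(L\cap H).$$
Choose a maximal family $t_1,\dots,t_m\in B\cap H$ such that $t_i-t_j\notin2d\,(L\cap H)$ for $i\ne j$. The sets $t_j+2d\,(L\cap H)$ cover $B\cap H$. Also, $L$ contains a cone of height $c\delta$ over $L\cap H$. Writing $|\cdot|_{d-1}$ for volume in $H$, we obtain
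$$m\,|L|\geqslant c\,\delta\,m\,|L\cap H|_{d-1}\geqslant c\,\delta.\tag{5.10}$$
If $B^++t_i$ meets $B^-+t_j$, then $t_j-t_i\in2B^+\cap H=2Z$, which forces $i=j$. For $d=1$, take $m=1$ and $t_1=0$; then $m|L|\geqslant c\delta$ still holds.

Let $w_0$ be the centre of $\mathcal X$, and fix $r>0$ with $B(w_0,4r)\subset\mathcal X$. For $w\in B(w_0,r)$, put $W_j^\pm:=w+r(B^\pm+t_j)$. These windows have the required disjointness property. In particular, the lenses $L_j$ are disjoint.

In setting (a), $\mu\leqslant A$ almost everywhere, so $\mu(L_j)\leqslant C\delta^\kappa=C/n$. Let $F:=\bigcup_jr(L+t_j)$. By Fubini's theorem, Lemma 1(i) and (5.10),
$$\int_{B(w_0,r)}\mu(F+w)\,\mathrm dw=\int_F\mu\big(B(w_0+u,r)\big)\,\mathrm du\geqslant c|F|\geqslant c\delta.$$
Hence some $w$ gives $\sum_j\mu(L_j)\geqslant c\delta$.

In setting (b), take $w=w_0$. By (3.4), $\mu(L_j)\asymp\delta^\beta|L|\leqslant C/n$, and (5.10) gives $\sum_j\mu(L_j)\geqslant c\delta^{1+\beta}$. $\square$

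*Proof of Theorem 3.* We use a hypercube argument of Assouad type. For $\theta\in\{0,1\}^m$, let $f_\theta$ equal $Q$ on $\bigcup_j(W_j^+\setminus L_j)$, $Q\theta_j$ on $L_j$, and $0$ elsewhere. By Lemma 4, $f_\theta$ is constant on $W_j^+$ if $\theta_j=1$, and constant on $W_j^-$ if $\theta_j=0$.

We have $\mu(L_j)\leqslant C/n$ and, by Lemma 1(i), $\mu(W_j^\pm)\geqslant c$. So for a small constant $c'$ and large $n$, the event
$$\mathcal E_j:=\{N(L_j)=0,\ N(W_j^+)\geqslant c'n,\ N(W_j^-)\geqslant c'n\}$$
has probability at least $c$. On $\mathcal E_j$, we have $R_{f_\theta}\leqslant C(\log n/n)^{1/2}$ throughout $L_j$, for every $\theta$.

On the same event, the data do not depend on $\theta_j$. At each point of $L_j$, any estimator then errs by at least $Q/2$ for one of the two values of $\theta_j$. Averaging over $\theta$,
$$\max_\theta\mathbb E\,\mathcal L_p(\widetilde f,f_\theta)\geqslant c\Big(\frac n{\log n}\Big)^{p/2}\sum_j\mathbb P(\mathcal E_j)\,\mu(L_j)\geqslant c\,n^{(p-p^*)/2}(\log n)^{-p/2}.\qquad\square$$

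## Appendix A. Some facts on convex sets and polynomials

Let $S\subset\mathbb R^d$ be convex.

**(A.1)** (Brudnyi and Ganzburg [3].) If $F\subset S$ has positive volume and $P$ is a polynomial of degree at most $k$, then
$$\sup_S|P|\leqslant\big(4d\,|S|/|F|\big)^k\sup_F|P|.$$

**(A.2)** There are simplices $J\subset S\subset J'$ with $|J'|\leqslant C_d|J|$. If $S'\subset S$ is convex and $|S'|\geqslant\varepsilon|S|$, then $S'$ contains a translate of $c_d\,\varepsilon S$.

Both statements follow from John's theorem [15]. After an affine map, $S$ lies between concentric Euclidean balls of radii $1$ and $d$. The John ellipsoid of $S'$ then has volume at least $c\varepsilon$ and semi-axes at most $d$, so its semi-axes are all at least $c\varepsilon$.

**(A.3)** For $d\geqslant2$, every point of $S$ is the centroid of some hyperplane section of $S$. It suffices to take a hyperplane through the point which cuts off the smallest volume (Dupin's theorem). If a $k$-dimensional convex set $Z$ has centroid $0$, then $-Z\subset kZ$. See [1, 15].
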